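# The Worst-Case Objective along the Central Path of a Minimax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods minimize the maximum of $m$ functions by decreasing an artificial upper bound on it. We ask whether the maximum itself decreases along the central path. We consider smooth convex problems with bounded level sets, a nonsingular Newton matrix and no side constraints. The maximum always decreases only when $m\le2$. Its largest possible total variation, per unit change of the barrier parameter, is $(m/3)^{3/2}+O(m)$, so it can climb a total of order $\sqrt m$ duality gaps while the gap is halved. For linear problems in three variables, the ratio of error to gap can follow, to any fixed accuracy, an arbitrary sequence in $[0,1]$ of length proportional to $\sqrt m$. No differentiable convex smoothing of the maximum that commutes with adding constants restores monotonicity for $m\ge3$, and ties among three functions are the only obstruction.

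**Key Words.** Discrete min-max, Central path, Barrier functions, Smoothing, Merit functions.

## 1 Introduction

It has been known since the work of Fiacco and McCormick (Ref. 1) that the objective of a constrained problem decreases along the path of barrier minimizers. When a minimax problem is written as a nonlinear program, that objective is an artificial variable $v$, which only bounds the worst case $F(x)=\max_j f_j(x)$. Obasanjo, Tzallas-Regas and Rustem (Ref. 2) use both quantities. Their Newton directions aim at the central path, where $v>F(x)$, while their first line search resets $v$ to $F(x)$ at every trial point. This raises a question that does not seem to have been studied: does $F$ decrease along the central path, and if not, how far from monotone can it be?

We answer the question for convex problems under Assumptions A1–A3 below. The duality gap at barrier parameter $\mu$ is $m\mu$. Theorem 3.1 shows that the largest variation of $F$ per unit of $\mu$ is $(m/3)^{3/2}+O(m)$. Theorem 3.2 shows that, even for linear problems, the error can swing between almost zero and almost the whole gap on the order of $\sqrt m$ times within a short range of $\mu$.

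We then ask whether another merit function does better. Theorem 3.3 gives a lower bound for a general class of symmetric smoothings. For the exponential smoothing (Ref. 3), whose error is at most $\mu\log m$, the largest variation has order $\mu\sqrt m$. Theorem 3.4 determines which kinks of the maximum can be smoothed without losing monotonicity. Proposition 3.1 shows that the reset of Ref. 2 gives a monotone path of minimizers when the penalty parameter is proportional to $\mu$.

Earlier work concerns the shape of the path. The order $m^{3/2}$ of our upper bound follows from the standard estimate for its scaled tangent (see e.g. Ref. 4). What is new is the constant, and the fact that this speed can be sustained. Repeated constraints were used to bend central paths in Refs. 5 and 6, giving nearly $\sqrt m$ turns or iterations, and we borrow that device in Theorem 3.2. Exponential total curvature is obtained in Ref. 7. Zigzagging paths of smooth convex problems appear in Refs. 8 and 9, the latter built, like ours, by convex interpolation. In all these examples the objective decreases along the path.

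## 2 Description of the Problem

In this section we define the path and the merit functions to be studied.

### 2.1 Minimax Problem

We consider
$$F_*=\min_{x\in R^n}F(x),\qquad F(x)=\max_{j=1,\dots,m}f_j(x),\qquad m\ge2. \tag{1}$$
We write $f=(f_1,\dots,f_m)^T$, $J$ for its Jacobian, $\mathbf e$ for the vector of ones and $\mathbf e_j$ for the unit vectors. Unless otherwise stated, we assume:

(A1) Convexity: each $f_j$ is convex and twice continuously differentiable.

(A2) Boundedness: the level sets of $F$ are bounded.

(A3) Regularity: if $\nabla^2f_j(x)p=0$ for all $j$ and $J(x)p$ is a multiple of $\mathbf e$, then $p=0$.

Assumption A3 says that the Newton matrix is nonsingular. It holds for strongly convex functions, and for affine functions it follows from A2.

### 2.2 Central Path

The central point $(x(\mu),v(\mu))$ minimizes $v-\mu\sum_j\log(v-f_j(x))$. By A1 and A2, both $\|x\|$ and the slacks $v-f_j(x)$ grow at most linearly in $v$ on the feasible set, so a minimizer exists. It is characterized by
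$$s=v\mathbf e-f(x)>0,\qquad s_jy_j=\mu,\qquad\langle\mathbf e,y\rangle=1,\qquad J(x)^Ty=0. \tag{2}$$
By A3 and the implicit function theorem, it is unique and continuously differentiable in $\mu$.

Let $W(\mu)=F(x(\mu))-F_*$. Since $x(\mu)$ minimizes the pooled objective $\langle y,f\rangle$, we have $F_*\ge v-m\mu$. Therefore
$$0\le W(\mu)\le m\mu. \tag{3}$$
We denote by $V(\mu_0,\mu_1)$ the total variation of $W$ on $[\mu_0,\mu_1]$.

**Remark 2.1** As $\mu$ decreases from $\mu_1$ to $\mu_0$, the net decrease of $W$ is at most $m\mu_1$. Its total ascent is therefore at least $(V(\mu_0,\mu_1)-m\mu_1)/2$.

### 2.3 Merit Functions

A *kernel* is a $C^2$ function $\phi$ on $R^m$, invariant under permutations of coordinates, such that $\nabla\phi>0$, the Hessian is positive definite on $\mathbf e^\perp$, and
$$\phi(u+t\mathbf e)=\phi(u)+t. \tag{4}$$
Its path consists of the minimizers of $\mu\phi(f(x)/\mu)$, and $W$ and $V$ are defined as before. Eliminating $v$, as in Ref. 10, shows that the central path is the path of the *logarithmic kernel*
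$$\phi(u)=\min_v\Big\{v-\sum_j\log(v-u_j)\Big\}.$$
Its gradient has components $y_j=1/(v-u_j)$, and
$$\langle h,\nabla^2\phi\,h\rangle=\sum_jy_j^2h_j^2-\Big(\sum_jy_j^2h_j\Big)^2\Big/\sum_jy_j^2. \tag{5}$$
The *exponential kernel* is $\log\sum_j\exp u_j$.

For problem (1), the first merit function of Ref. 2 is
$$\Phi_1(v,x,s)=v+(c/2)\|f(x)+s-v\mathbf e\|^2-\mu\sum_j\log s_j.$$
Resetting $v$ and eliminating the slacks gives
$$\Psi(x;c,\mu)=\min_{s>0}\Phi_1(F(x),x,s). \tag{6}$$

## 3 Monotonicity Results

In this section we first treat the central path and then turn to other merit functions. A dot denotes differentiation with respect to $\mu$.

### 3.1 Variation along the Central Path

**Lemma 3.1** *On the central path, $W$ is Lipschitz with constant $(m/3)^{3/2}+m$. If $m=2$, it is nondecreasing in $\mu$.*

**Proof.** Put $a_j=y_j\dot s_j$, $b_j=s_j\dot y_j$ and $Q=\sum_jy_j\nabla^2f_j$. Differentiating (2) gives
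$$a+b=\mathbf e,\quad\langle y,b\rangle=0,\quad\dot v=\langle\mathbf e,a\rangle,\quad\langle a,b\rangle=\mu\langle\dot x,Q\dot x\rangle\ge0.$$
Hence $\|b-\mathbf e/2\|^2=m/4-\langle a,b\rangle\le m/4$. The component of $b-\mathbf e/2$ along $y$ has length $1/(2\|y\|)$.

Let $f_i$ attain the maximum, so that $y_i$ is the largest multiplier. Put $k=1/y_i\in(1,m]$ and $g=\mathbf e-k\mathbf e_i$. Then $\dot f_i=\dot v-\dot s_i=\langle g,a\rangle$, and
$$\langle g,y\rangle=0,\qquad\langle g,\mathbf e\rangle=m-k,\qquad\|g\|^2=m-k+k(k-1).$$
The Cauchy–Schwarz inequality in $y^\perp$ yields
$$\Big|\dot f_i-\frac{m-k}2\Big|\le\frac{\|g\|}2\sqrt{m-\|y\|^{-2}}. \tag{7}$$
Since $\|y\|^2\le y_i$, the square root is at most $\sqrt{m-k}$. Therefore
$$|\dot f_i|\le m-k+(k/2)\sqrt{m-k}\le m+(m/3)^{3/2}.$$
If $m=2$, then $\|y\|=\|g\|/k$ and the right side of (7) equals $(2-k)/2$, so $\dot f_i\ge0$. Both claims follow, because each one-sided derivative of $W$ equals $\dot f_i$ for some maximizing index $i$. ∎

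We now show that rapid motion can be sustained. The idea is to prescribe a path with a fine sawtooth in one coordinate, and to check that a convex problem has this path.

Let $\phi$ be a kernel. Split the indices into $A=\{1,\dots,k\}$ and its complement $B$, where $2\le k<m$. Let $\mathbf e_A,\mathbf e_B$ be their indicator vectors, and put $d=\mathbf e_1-\mathbf e_A/k$. Define
$$\chi(r,\eta)=\phi(-r\mathbf e_B+\eta d),\qquad p(r)=-\chi_r(r,0),\qquad H(r)=\chi_{\eta\eta}(r,0).$$
Thus $p(r)$ is the total multiplier on $B$. We have $p'<0$ and $H>0$. By symmetry $\chi_\eta(r,0)=0$, and hence $\chi_{r\eta}(r,0)=0$.

**Lemma 3.2** *Let $0<\mu_0<\mu_1$, $\rho>0$ and $r=r(\mu)=\rho/\sqrt\mu$. Over problems in two variables with $C^\infty$ strongly convex functions, the path of $\phi$ satisfies*
$$\sup V(\mu_0,\mu_1)\ge\Big(1-\frac1k\Big)\int_{\mu_0}^{\mu_1}\frac r2\sqrt{\frac{|p'(r)|}{H(r)}}\,d\mu. \tag{8}$$

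**Proof.** Fix $\theta\in(0,1)$ and let $\omega(\mu)$ be $\theta$ times the integrand. Divide $[\mu_0,\mu_1]$ into $2N$ intervals on which $\omega$ has equal integrals. Let $\xi(\mu_0)=0$, and let $\dot\xi$ equal $\omega$ and $-\omega$ on these intervals alternately. Then $\xi\ge0$, the derivative $\dot\xi$ is bounded, and $\xi\to0$ uniformly as $N\to\infty$. Define
$$X(\mu)=(\rho\sqrt\mu,\ \xi(\mu)),\qquad g(\mu)=-\nabla\chi(X(\mu)/\mu),\qquad\ell(\mu)=\int_{\mu_0}^\mu\langle g,\dot X\rangle.$$
The following hold uniformly as $N\to\infty$, with derivatives taken between division points:
$$\dot X=\Big(\frac r2,\ \dot\xi\Big),\qquad g=(p(r),0)+o(1),\qquad\dot g=\Big(\frac{|p'(r)|r}{2\mu},\ -\frac{H(r)\dot\xi}\mu\Big)+o(1). \tag{9}$$

We claim that, for large $N$ and all $\nu\ne\mu$,
$$D(\mu,\nu):=\ell(\nu)-\ell(\mu)-\langle g(\mu),X(\nu)-X(\mu)\rangle>0. \tag{10}$$
Indeed,
$$D(\mu,\nu)=\int_\mu^\nu\langle g(\sigma)-g(\mu),\dot X(\sigma)\rangle\,d\sigma=\int_\mu^\nu\!\!\int_\mu^\sigma\langle\dot g(\tau),\dot X(\sigma)\rangle\,d\tau\,d\sigma.$$
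By (9), the last integrand is at least
$$\frac{|p'(r(\tau))|\,r(\tau)r(\sigma)}{4\tau}-\frac{H(r(\tau))\,\omega(\tau)\omega(\sigma)}\tau-o(1).$$
The first two terms form a continuous function that does not depend on $N$. It is positive at $\tau=\sigma$ because $\theta<1$. So there is $\Delta>0$ such that (10) holds for $0<|\nu-\mu|\le\Delta$ and all large $N$. For $|\nu-\mu|\ge\Delta$, the single integral converges uniformly to
$$\int_\mu^\nu\big(p(r(\sigma))-p(r(\mu))\big)\frac{r(\sigma)}2\,d\sigma.$$
This is positive and bounded away from zero, since $p(r(\cdot))$ is strictly increasing. The claim follows.

Let $X_i,g_i,\ell_i$ be the values at the division points $\nu_i$. By (10), for small $\epsilon>0$ the strongly convex function
$$\max_i\{\ell_i+\langle g_i,x-X_i\rangle+\epsilon\|x-X_i\|^2\}$$
agrees with its $i$th piece near $X_i$. Convolve it with a smooth radial probability density of small support, and subtract a constant. This gives a $C^\infty$ strongly convex function $\lambda$ with $\lambda(X_i)=\ell_i$ and $\nabla\lambda(X_i)=g_i$.

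Set $f(x)=\lambda(x)\mathbf e-x_1\mathbf e_B+x_2d$. By (4),
$$\mu\phi(f(x)/\mu)=\lambda(x)+\mu\chi(x/\mu).$$
For $\mu=\nu_i$ the gradient of this function vanishes at $X_i$, which is therefore its unique minimizer. Moreover, $F(X_i)=\ell_i+(1-1/k)\xi(\nu_i)$. Summing the increments of $F$ with alternating signs gives
$$V(\mu_0,\mu_1)\ge\Big(1-\frac1k\Big)\int\omega\,d\mu+\int\frac{\dot\ell}\omega\,\dot\xi\,d\mu.$$
By (9), $\dot\ell/\omega$ converges uniformly to a continuous function, while $\dot\xi$ converges weakly to zero. The last integral thus tends to zero. Letting $\theta\to1$ proves (8). ∎

**Theorem 3.1** *Let $m\ge4$ and $0<\mu_0<\mu_1$. Over all problems satisfying A1–A3, the central path satisfies*
$$\Big\lfloor\frac{m-1}3\Big\rfloor^{3/2}\le\ \sup\frac{V(\mu_0,\mu_1)}{\mu_1-\mu_0}\ \le\Big(\frac m3\Big)^{3/2}+m.$$
*The lower bound holds already over $C^\infty$ strongly convex functions of two variables.*

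**Proof.** The upper bound is Lemma 3.1. For the lower bound, apply Lemma 3.2 to the logarithmic kernel with $l=\lfloor(m-1)/3\rfloor$ and $k=m-l$.

At $u=-r\mathbf e_B$ the multipliers are $a=1/v$ on $A$ and $b=1/(v+r)$ on $B$, where $ka+lb=1$. By (5),
$$H=a^2\Big(1-\frac1k\Big),\qquad|p'|=\frac{kl\,a^2b^2}{ka^2+lb^2}.$$
As $r\to\infty$ we have $a\to1/k$ and $rb\to1$. Hence, as $\rho\to\infty$, the right side of (8) tends to $\frac12\sqrt{lk(k-1)}\,(\mu_1-\mu_0)$. Since $k-1\ge2l$, this is at least $l^{3/2}(\mu_1-\mu_0)$. ∎

### 3.2 Linear Problems

The oscillations in Lemma 3.2 are small and numerous. The next theorem shows that they can also fill the whole range allowed by (3), even when the functions are affine.

**Theorem 3.2** *Let $\epsilon\in(0,1)$, let $g_1,\dots,g_K\in[0,1]$ be arbitrary, and let $m\ge4\cdot10^6K^2/\epsilon^4$. There are $m$ affine functions of three variables satisfying A1–A3, and parameters $\mu_1<\dots<\mu_K\le(1+\epsilon)\mu_1$, such that on the central path*
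$$\Big|\frac{W(\mu_i)}{m\mu_i}-g_i\Big|\le\epsilon,\qquad i=1,\dots,K.$$

**Proof.** We construct a linear program, locate its central path, and then convert it to the form (1). Put
$$\sigma=\epsilon/10,\quad h=\sigma/K,\quad t_i=1+ih,\quad w_i=(1-3\sigma)g_i,$$
$$m_2=\lceil\sigma m\rceil,\quad\beta=m_2/m,\quad m_1=m-m_2-2K-1.$$
Then $\sigma\le\beta\le3\sigma/2$ and $m_1\ge(1-2\sigma)m$.

In the variables $\pi=(\zeta,\gamma,z,w)$, minimize $v=\zeta+\gamma$ subject to $m$ constraints. These are $m_1$ copies of $\gamma\ge0$, one constraint $\gamma-w\ge0$, $m_2$ copies of $z\ge0$, and
$$c_i^\pm:=\zeta-\beta\Big(t_iz-\frac{t_i^2}2\pm\frac{h^2}4(w-w_i)\Big)\ge0,\qquad i=1,\dots,K.$$
The origin is feasible, and feasible points satisfy $\zeta\ge\beta(z-1+h^2|w-w_1|/4)$. So the level sets are bounded and the optimal value $v_*$ lies in $[-\beta,0]$.

On the central path of this program, put $y_i^\pm=\mu/c_i^\pm$, $Y^\pm=\sum_iy_i^\pm$ and $y_0=\mu/(\gamma-w)$. Stationarity in $\zeta,\gamma,z,w$ gives, respectively,
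$$Y^++Y^-=1,\qquad\gamma>m_1\mu,\qquad z\sum_it_i(y_i^++y_i^-)=m\mu,\qquad y_0=\frac{\beta h^2}4(Y^--Y^+). \tag{11}$$
In particular $m\mu/z\in[1,1+\sigma]$, so $z$ runs continuously from $0$ to $\infty$. Let $\mu_i$ be the least $\mu$ at which $z=t_i$. These parameters increase with $i$, and
$$1\le m\mu_i\le(1+\sigma)^2\le1+\epsilon. \tag{12}$$

Fix $\mu=\mu_i$ and put $\kappa=\mu/(\beta h^2)$. The assumption on $m$ gives $\mu\le\kappa\le\sigma/200$. For $j\ne i$,
$$c_j^\pm-c_i^\pm=\beta\Big(\frac{(t_j-t_i)^2}2\pm\frac{h^2}4(w_j-w_i)\Big)\ge\frac{\beta h^2(j-i)^2}4.$$
The multipliers $y_j^\pm$ with $j\ne i$ therefore sum to at most $16\kappa\sum_{q\ge1}q^{-2}\le27\kappa$.

Since $y_0>0$, we have $Y^->1/2$. Thus $y_i^-\ge1/4$ and $c_i^-\le4\mu$. The identity
$$c_i^--c_i^+=\beta h^2(w-w_i)/2$$
gives $w\le w_i+8\kappa$. As $\gamma\ge1-2\sigma$, it follows that $\gamma-w\ge\sigma/2$ and $y_0\le2\mu/\sigma$.

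Now (11) gives $Y^+\ge1/2-4\kappa/\sigma$. Thus $y_i^+\ge1/4$ and $c_i^+\le4\mu$ as well. Consequently $|w-w_i|\le8\kappa$, and
$$\zeta=\beta t_i^2/2+(c_i^++c_i^-)/2\in[0,\beta+4\mu].$$
Altogether,
$$|\zeta+\max\{w,0\}-v_*-g_i|\le2\beta+4\mu+8\kappa+3\sigma<7\sigma. \tag{13}$$

It remains to convert the program. Write its constraints as $c_j(\pi)\ge0$, $j=1,\dots,m$. For $\theta\in(0,1)$, consider the direction $p=(\theta,1-\theta,\theta,0)$. Along $p$, the objective increases at rate one and each $c_j$ increases at a rate $\omega_j>0$. This rate is $1-\theta$ for $\gamma$ and $\gamma-w$, and at most $\theta$ for the other constraints.

Write $\pi=x+vp$, with $x$ in the three-dimensional space $\zeta+\gamma=0$, and set $f_j(x)=-c_j(x)/\omega_j$. Then $v-f_j(x)=c_j(\pi)/\omega_j$. This minimax problem satisfies A1–A3 and has $F_*=v_*$. In the coordinates $\pi$, its central path is the one above for every $\theta$. At each $\mu_i$,
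$$F(x)=v-\min_j\frac{c_j(\pi)}{\omega_j}\ \longrightarrow\ \zeta+\max\{w,0\}\qquad\text{as }\theta\to0.$$
For small $\theta$, (13) gives $|W(\mu_i)-g_i|\le8\sigma$ for all $i$. By (12), dividing $W(\mu_i)$ by $m\mu_i$ adds at most $2\sigma$ to this bound. ∎

**Remark 3.1** The order $K^2$ is necessary. By Lemma 3.1 and (3), the variation of $W(\mu)/(m\mu)$ on $[\mu_1,2\mu_1]$ is at most $\sqrt{m/27}+2$. Following the targets $0,1,0,1,\dots$ with $\epsilon\le1/4$ requires variation at least $(K-1)/2$.

### 3.3 Other Smoothings

Kernels can be rescaled, so we compare them at equal smoothness. We suppose that, for all $u$ and $h$,
$$\langle h,\nabla^2\phi(u)h\rangle\le\|h\|_\infty^2,\qquad\max_ju_j-\langle\nabla\phi(u),u\rangle\le\delta. \tag{14}$$
As in (3), the second condition gives $W(\mu)\le\delta\mu$. The logarithmic kernel satisfies (14) with $\delta=m$, and the exponential kernel with $\delta=\log m$.

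**Theorem 3.3** *There is an absolute constant $c_0>0$ such that the following hold for $m\ge4$ and $\bar\mu>0$.*

*(i) For every kernel satisfying (14) with $\delta\ge2$, some $C^\infty$ strongly convex problem in two variables has $V(\bar\mu/2,\bar\mu)\ge c_0\bar\mu\sqrt m/\log\delta$.*

*(ii) For the exponential kernel, the supremum of $V(\bar\mu/2,\bar\mu)$ under A1–A3 lies between $c_0\bar\mu\sqrt m$ and $\bar\mu\sqrt m$.*

**Proof.** By scaling $f$ we may take $\bar\mu=1$. We use Lemma 3.2 with $k=\lfloor m/2\rfloor$.

By symmetry, the Hessian form at $-r\mathbf e_B$ is a multiple of $\|h\|^2$ on vectors $h$ that are supported on $A$ and sum to zero. Test (14) on such a vector with $2\lfloor k/2\rfloor$ entries equal to $\pm1$. The multiple is then at most $1/(k-1)$, so $H\le1/k$. Condition (14) also gives $|p'|\le1$, so $\sqrt{|p'|}\ge|p'|$. Since $(r/2)\,d\mu=\mu\,|dr|$ and $\mu\ge1/2$, inequality (8) yields
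$$\sup V(1/2,1)\ge\frac{\sqrt k}4\big(p(\rho)-p(\sqrt2\rho)\big). \tag{15}$$

We have $p(0)\ge1/2$, and hence $p(1/4)\ge1/4$. The second condition in (14) gives $rp(r)\le\delta$, so $p(8\delta)\le1/8$. The interval $[1/4,8\delta]$ is covered by at most $11+2\log_2\delta$ intervals of the form $[\rho,\sqrt2\rho]$. Applying (15) to the one on which $p$ decreases most proves (i).

For the exponential kernel, $p(r)=(m-k)/(ke^r+m-k)$. The lower bound in (ii) follows from (15) with $\rho=1$.

For the upper bound, put $u=f(x(\mu))$ and $y=\nabla\phi(u/\mu)$. The path is differentiable by A3. The identity $J^Ty=0$ and its derivative give $\langle y,\dot u\rangle=0$ and $\langle\dot y,\dot u\rangle\le0$. Here $\mu\dot y=\nabla^2\phi\,(\dot u-u/\mu)$, and the Hessian form is the covariance under the probability vector $y$. By Cauchy–Schwarz, $\mathrm{Var}_y(\dot u)\le\mathrm{Var}_y(u/\mu)$. If $u_i$ is maximal and $r_j=(u_i-u_j)/\mu$, then
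$$y_i\dot u_i^2\le\mathrm{Var}_y(\dot u)\le\sum_jy_jr_j^2=y_i\sum_jr_j^2e^{-r_j}\le my_i.$$
Thus $|\dot u_i|\le\sqrt m$, which proves (ii). ∎

We now drop symmetry, scaling and (14). A *smoothing family* is any family of convex functions $\phi_\mu$ on $R^m$, $\mu>0$, that satisfy (4) and converge pointwise to the maximum as $\mu\to0$. It is *monotone* if $F(x)\le F(x')$ whenever $\mu<\mu'$ and $x,x'$ minimize $\phi_\mu\circ f$ and $\phi_{\mu'}\circ f$, respectively. A vector is a *double tie* if its maximum is attained exactly twice, and a *triple tie* if it is attained at least three times.

**Theorem 3.4** *Let $m\ge3$.*

*(i) Suppose that every member of a smoothing family is differentiable at all double ties, and that some member is differentiable at some triple tie. Then monotonicity fails on an affine problem in one variable.*

*(ii) There is a smoothing family, monotone for arbitrary $f$, whose members are nondecreasing in each coordinate and continuously differentiable outside the triple ties.*

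**Proof.** (i) We use the following fact (Ref. 11, Theorem 24.5). If finite convex functions $\psi_k$ converge pointwise to a finite function $\psi$, and $u_k\to u$, then subgradients of $\psi_k$ at $u_k$ are bounded and accumulate only in $\partial\psi(u)$.

Let $\phi_{\bar\mu}$ be differentiable at the triple tie $\bar u$. By (4), some component $k$ of its gradient is nonzero. Choose two maximizing indices other than $k$, say $1$ and $2$. For small $t>0$, the point $u=\bar u+t(\mathbf e_1+\mathbf e_2)$ is a double tie, and $y=\nabla\phi_{\bar\mu}(u)$ has $y_k\ne0$.

Along some sequence $\mu\to0$, the gradients $\nabla\phi_\mu(u)$ converge to a convex combination $\alpha$ of $\mathbf e_1$ and $\mathbf e_2$. Choose $d$ with $d_1>0>d_2$ and $\langle\alpha,d\rangle\ne0$, and then adjust $d_k$ so that $\langle y,d\rangle=0$.

For $f(x)=u+xd$, the unique solution of (1) is $x=0$, and it minimizes $\phi_{\bar\mu}\circ f$. For small $\mu$ in the sequence, $\phi_\mu\circ f$ has a minimizer, since it is convex and larger at $\pm1$ than at $0$. Its derivative at $0$ is nonzero, so every minimizer has $F>F_*$.

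(ii) If $u_i$ is the unique largest coordinate, put $r_j=u_i-u_j$ and $N(u)=(\sum_{j\ne i}r_j^{-1})^{-1}$. At ties put $N(u)=0$. Then $N$ is continuous. Define
$$\phi_\mu(u)=\max_ju_j+h_\mu(N(u)),\qquad h_\mu(t)=(\mu/2)e^{-t/\mu}.$$
This satisfies (4) and lies within $\mu/2$ of the maximum. On each region where a given coordinate is largest, $N$ is concave, being a multiple of a harmonic mean. Hence $\phi_\mu$ is convex there. Its partial derivatives are nonnegative because $\sum_{j\ne i}N^2/r_j^2\le1$.

Near a double tie of indices $1$ and $2$, on the side $u_1\ge u_2$, we have $N=r_2/(1+r_2\sum_{j\ge3}r_j^{-1})$. So $\nabla\phi_\mu$ tends to $(\mathbf e_1+\mathbf e_2)/2$ from this side, and by symmetry from the other. Thus $\phi_\mu$ is $C^1$ outside the triple ties. On a segment avoiding these it is $C^1$ and piecewise convex, hence convex. Such segments are dense, because the triple ties have codimension two. By continuity, $\phi_\mu$ is convex.

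Finally, let $(F,N)$ and $(F',N')$ be the values at minimizers for $\mu<\mu'$. Adding the two optimality inequalities gives
$$(h_{\mu'}-h_\mu)(N')\le(h_{\mu'}-h_\mu)(N).$$
The function $h_{\mu'}-h_\mu$ is strictly decreasing on $[0,\infty)$, so $N'\ge N$. Hence $F\le F'+h_\mu(N')-h_\mu(N)\le F'$. ∎

### 3.4 Resetting the Artificial Variable

The function (6) in general keeps the kinks of the maximum, and so escapes Theorem 3.4(i). Part (i) below uses the exchange argument of Ref. 1. Part (iii) is a form of exact regularization (compare Ref. 12).

**Proposition 3.1**

*(i) If $c/\mu$ is held fixed, then for arbitrary $f$ the value of $F$ at global minimizers of $\Psi$ is nondecreasing in $\mu$.*

*(ii) Under A1 and A2, if $m^2c\mu\le1$, then $\Psi$ is convex and its minimizers satisfy $F-F_*\le m\mu$.*

*(iii) Suppose in addition that $F(x)\ge F_*+a\|x-x_*\|$ for a solution $x_*$ and some $a>0$, and that $\|\nabla f_j(x_*)\|\le L$ for all $j$. If $m\sqrt{c\mu}<a/(a+L)$, then $x_*$ is the unique minimizer of $\Psi$.*

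**Proof.** (i) Here $\Psi=F+\mu P$, with $P$ independent of $\mu$. For $\mu<\mu'$, adding the optimality inequalities gives $P'\le P$ at the respective minimizers. Then $F\le F'+\mu(P'-P)\le F'$.

(ii) Let $\psi(r)=\min_{s>0}\{(c/2)(s-r)^2-\mu\log s\}$, so that $\Psi=F+\sum_j\psi(F-f_j)$. The function $\psi$ is convex and decreasing, with
$$q(r):=-\psi'(r)=\frac{2\mu}{r+\sqrt{r^2+4\mu/c}}.$$
For $r\ge0$ we have $q(r)\le\sqrt{c\mu}\le1/m$ and $rq(r)\le\mu$. Hence $v+\sum_j\psi(v-f_j(x))$ is nondecreasing in $v$ for $v\ge F(x)$, and $\Psi(x)$ is its minimum over that range. This function is jointly convex in $(x,v)$, so $\Psi$ is convex.

At a minimizer, put $r_j=F-f_j$. The KKT conditions of the joint problem give $y\ge0$ with $\langle\mathbf e,y\rangle=1$, $J^Ty=0$, and $y_j=q(r_j)$ whenever $r_j>0$. Thus $F_*\ge\langle y,f\rangle\ge F-m\mu$.

(iii) Put $q_j=q(F_*-f_j(x_*))$. For $d\ne0$, the directional derivative is
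$$\Psi'(x_*;d)=\Big(1-\sum_jq_j\Big)F'(x_*;d)+\sum_jq_j\langle\nabla f_j(x_*),d\rangle\ge\big(a-(a+L)m\sqrt{c\mu}\big)\|d\|>0.$$
Convexity completes the proof. ∎

## 4 Examples

In this section we give two examples that can be checked by hand. They show that the conditions $m=2$ in Lemma 3.1 and $m^2c\mu\le1$ in Proposition 3.1 cannot be relaxed.

**Example 4.1** Let $F(x)=\max\{x,\,-2x,\,2x-1\}$, whose unique minimizer is $x=0$. By (2), this point is central exactly when $-1/v+2/(v+1)=0$. That gives $v=1$ and $\mu=2/5$. The central path therefore passes through the solution at $\mu=2/5$ and then leaves it, with $W(\mu)>0$ for all $0<\mu<2/5$.

**Example 4.2** Let $f(x)=(x,-x,0,\dots,0)^T$, so that $F(x)=|x|$. Then
$$\Psi(x)=\Psi(0)+(1-m\sqrt{c\mu})\,|x|+O(x^2).$$
If $m^2c\mu>1$, the solution of this linear problem is a strict local maximizer of $\Psi$.

## 5 Conclusions

We have determined how far the worst-case objective of a convex minimax problem can be from decreasing along the central path. Under A1–A3 its largest variation is $(m/3)^{3/2}+O(m)$ per unit of $\mu$, and the same order occurs for linear problems in three variables. An increase of the maximum between outer iterations can thus occur even when every barrier problem is solved exactly.

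A monotone smoothing family can smooth every double tie, but it must then keep a kink at every triple tie. The reset of Ref. 2 gives a monotone path when $c$ is proportional to $\mu$, and it preserves convexity for all convex problems exactly when $m^2c\mu\le1$. These results concern paths of exact minimizers. The algorithm of Ref. 2 never decreases $c$, and we make no claim about its iterates.
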